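# Predictor Size versus Memory in One-Pass Triangle Counting with Untrusted Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we study how much memory a predictor of bounded size can save when triangles are counted in one pass over an insertion-only graph stream. The predictor is any string of $a$ bits, chosen with full knowledge of the stream. As in the Tonic algorithm of Boldrin and Vandin, it is not trusted. We consider *reporting* algorithms, which add up weights of the triangles they discover and give each triangle expected weight at most 1, whatever the prediction. For $m$ edges, $\Theta(T)$ triangles, constant accuracy, and $a$ up to a small constant times $\min\{m,T\}$, we determine their worst-case memory within a factor $O(\log^2 m)$. It is

$$\frac ma+\frac m{\sqrt T}\quad\text{if } T\le m,\qquad\qquad \min\Big\{\frac{m^3}{T^2},\frac{m^2}{aT}\Big\}+\frac{m^{3/2}}T\quad\text{if } T\ge m .$$

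The first term of each lower bound holds for every algorithm that a wrong prediction cannot lead to overestimate grossly.

In this model, and up to the same factor, Tonic with a table of the heaviest edges is optimal when $T\le m$. When $T\ge m$, a table of up to $\sqrt m$ largest degrees is optimal among all predictors of its size. However, Tonic does not make the best use of it: for $T=\Theta(m)$ it can need $\Omega(m^{2/3})$ edges of memory, while we give an algorithm that needs $O(\sqrt m)$.

## 1 Introduction

When a large network arrives as a stream of edges, its number of triangles has to be estimated from a small summary. In the worst case no small summary exists. A graph with $m$ edges and $\Theta(m)$ triangles may require $\Omega(m)$ bits [3], because an edge that looks ordinary on arrival may later lie in every triangle.

Predictions offer a way around this obstacle. Chen et al. [7] assume an oracle that recognizes *heavy* edges, those lying in many triangles. Boldrin and Vandin [2] make the idea practical with their algorithm Tonic, two features of which motivate our work. First, its predictor is *small*: a table of the largest node degrees performs, in their experiments, about as well as a much larger table of exact triangle counts. Second, its predictor is *not trusted*: the estimates are unbiased whatever the predictor says. They list better predictors as a direction for future research.

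We ask how much better a predictor of a given size can be. The known lower bound [7] does not answer this question, since it concerns one particular oracle. Some restriction on the algorithm is needed, because a predictor could simply contain the answer. The second feature of Tonic supplies such a restriction.

*Contributions.* We consider one-pass, insertion-only streams with at most $m$ edges and $\Theta(T)$ triangles. All bounds are for the worst case and for constant accuracy. Let $M=\min\{m,T\}$.

- We determine, within a factor $O(\log^2 m)$, the memory that *reporting* algorithms need with the best predictor of $a\le cM$ bits, for a small constant $c$ (Theorem 1). These algorithms sum weights of discovered triangles, as Tonic does, but may use their memory in any way. The optimal memory decreases until $a\approx\sqrt M$ and then stays on a plateau until $a\approx M$. With $O(M\log m)$ bits of prediction it becomes logarithmic.
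- We prove the decreasing part of the tradeoff for all *sound* algorithms, those that are unlikely to overestimate grossly under any prediction (Theorem 2). For $T\ge m$ we match it, up to logarithmic factors, with a reporting algorithm that uses only the degree table of [2] (Theorem 4).
- We locate Tonic on the tradeoff. For $T\le m$ it attains the bound, up to logarithmic factors, with a table of the heaviest edges (Theorem 5). With the degree table at $T=\Theta(m)$, or with any predictor when $T$ is polynomially larger than $m$, it misses the bound by a polynomial factor (Proposition 7).

## 2 Related Works

Without predictions, Braverman et al. [3] proved the linear lower bound mentioned above. Bulteau et al. [4] proved an $\Omega(m^3/T^2)$ bound for $T\ge m$, matching the sketch of Manjunath et al. [15]. Kallaugher and Price [12] obtained an $\Omega(m/\sqrt T)$ bound for $T\le m$ from graphs in which the triangles share a hub node. Our hard graphs are variants of these constructions, and what is new is their analysis under an arbitrary predictor. Our algorithm is the node-and-edge sampler of Jayaram and Kallaugher [11] with non-uniform edge probabilities. Sampling edges in proportion to their minimum degree is a known device in multi-pass algorithms (see, e.g., [1]).

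The closest work is that of Chen et al. [7]. With an oracle that tells whether an edge is heavy, they use $\tilde O(m/\sqrt T+\sqrt m)$ space. They also prove an $\Omega(\min\{m/\sqrt T,\,m^{3/2}/T\})$ lower bound for that oracle, in a range of parameters. Our results differ in two ways. First, our lower bounds hold for every predictor of the given size, at the price of a condition on the algorithm that [7] does not need. Second, we obtain the dependence on the size of the predictor.

Untrusted advice that depends on the whole stream is studied in the *prescient* annotated streaming model of Chakrabarti et al. [6]. There, distinguishing 0 triangles from 1 on $n$ nodes requires the product of advice length and space to be $\Omega(n^2)$ [6, 17]. That bound comes from certifying the *absence* of a triangle, which our algorithms never have to do. Reductions from the Index problem do not apply either, since prescient advice can name the index [5]. Eden et al. [10] study untrusted advice on the arboricity, in query and multi-pass models.

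Our first lower bound uses the repetition argument for Merlin–Arthur protocols (see Klauck [13]) and a standard second-moment bound. Our second uses a lemma in the spirit of presampling for random oracles [18, 8].

## 3 Preliminaries

A stream $\Sigma$ lists at most $m$ distinct edges in arbitrary order, with node identifiers in $[m^2]$. We write $T_\Sigma$ for its number of triangles, $T_u$ for the number containing node $u$, and $\Delta(e)$ for the number containing edge $e$. Algorithms know $m$ and a parameter $T$ with $1\le T\le m^{3/2}$, and $m$ is larger than an absolute constant. We set

$$M=\min\{m,T\},\qquad g=\lceil 16T/m\rceil=\Theta(1+T/m).$$

The letters $c$ and $C$ denote small and large positive absolute constants.

### 3.1 Predictor

For $a,k\ge1$, an *$(a,k)$-algorithm* has free read-only access to a prediction $z\in\{0,1\}^a$ and to a random string $r$. It carries $k$ bits from one edge to the next, and its running time is unrestricted. The string $z$ holds all the side information, such as a lookup table, or a trained model together with the features it uses. The estimate $\hat T$ is computed from the final state or, where stated below, summed from a write-only output tape.

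We use two predictors from [2].

- The *heaviness table* of size $b$ stores the $b$ edges with largest $\Delta(e)$. It sets $O_H(e)=\Delta(e)$ for these edges and $O_H(e)=0$ for all others.
- The *degree table* of size $b$ stores the $b$ nodes of largest degree, with their degrees. It sets $O_H(\{u,v\})=\min\{\deg(u),\deg(v)\}$ if both nodes are stored, and $0$ otherwise.

Each takes $O(b\log m)$ bits.

### 3.2 Accuracy, Soundness, and Reporting

An algorithm is *accurate* if, for every $\Sigma$ with $T\le T_\Sigma\le4T$, **some** prediction gives $\mathbb P[\hat T\ge T_\Sigma/2]\ge3/4$. That prediction may depend on the graph and on its order. The requirement is deliberately weak, and our upper bounds give $(1\pm\varepsilon)$-approximations.

The next three conditions must hold for **every** stream and **every** prediction.

- An algorithm is *sound* if $\mathbb P[\hat T>4T_\Sigma]\le1/4$.
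- It is *reporting* if it writes on its tape only triangles of the graph read so far, with nonnegative weights, and the total weight $W_\tau$ of each triangle $\tau$ satisfies $\mathbb E[W_\tau]\le1$. Its estimate is $\hat T=\sum_\tau W_\tau$.
- It is *locally unbiased* if it writes nonnegative increments to local estimates $\hat T_u$, and $\mathbb E[\hat T_u]=T_u$ for all $u$. Its estimate is $\hat T=\frac13\sum_u\hat T_u$.

Reporting algorithms are sound by Markov's inequality.

### 3.3 Tonic

Tonic [2] divides a budget of $\kappa$ edges, in fixed proportions, among a first-in first-out waiting room $\mathcal W$ [16], a heavy set $\mathcal H$, and a reservoir sample $\mathcal S_L$ [9]. An edge leaving $\mathcal W$ enters $\mathcal H$ if there is room. Otherwise it replaces the edge of $\mathcal H$ with the smallest prediction, provided its own prediction is strictly larger. The edge left out becomes *light* for good and is offered to the reservoir.

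A triangle is counted if its first two edges are stored when the third arrives. Its weight is the inverse of the probability of this event. Hence Tonic is both reporting and locally unbiased.

## 4 Counting Triangles with a Bounded Predictor

We now state our main result. All proofs are in Appendix B.

**Theorem 1.** *Let $k^*$ be the least $k$ for which an accurate reporting $(a,k)$-algorithm exists, and let*

$$K=\frac mg\left(\frac1{a+g}+\frac1{\sqrt M}\right).$$

*If $a\le cM$, then $cK\le k^*\le CK\log^2m$. If $a\ge CM\log m$, then $k^*\le C\log m$.*

Up to logarithmic factors, the optimal memory is therefore as follows.

| Predictor size | $T\le m$ | $T\ge m$ |
|---|---|---|
| $a\le\sqrt M$ | $m/a$ | $\min\{m^3/T^2,\ m^2/(aT)\}$ |
| $\sqrt M\le a\le cM$ | $m/\sqrt T$ | $m^{3/2}/T$ |
| $a\ge CM\log m$ | $1$ | $1$ |

### 4.1 Lower Bounds

The first row of the table needs only soundness.

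**Theorem 2.** *If $a\le cM$, every accurate sound $(a,k)$-algorithm has*

$$k\ge \frac{c\,m}{g(a+g)}.$$

In the hard graphs, the triangles are spread over $\Theta(a+g)$ high-degree nodes, slightly more than the predictor can point to.

The plateau in the second row needs a different argument. We show that the predictor can help the algorithm to be certain of one fixed set of $O(a+k)$ edges. Outside this set, the algorithm is certain of only $O(k)$ edges on average, exactly as if it were sampling.

**Theorem 3.** *If $a\le cM$, every accurate reporting $(a,k)$-algorithm has*

$$k\ge \frac{c\,m}{g\sqrt M}.$$

*If in addition $T\le cm$, the same bound holds for every accurate locally unbiased algorithm.*

For example, let $T=m$. A predictor of $cm$ bits may describe a sizable part of the graph, and yet a reporting algorithm still needs $\Omega(\sqrt m)$ bits of memory. A degree table with $\sqrt m$ entries already achieves this, up to a logarithmic factor.

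### 4.2 An Algorithm for the Degree Table

Our algorithm uses the predicted minimum degree as a sampling probability, where Tonic uses it as a priority. Given a degree table of size $b\le\sqrt m$, let

$$\omega=\max\{1,b,T/m\},\qquad p=\min\{1,m/T\},\qquad\lambda=\max\{1,m/T\},$$

$$q_e=\min\Big\{1,\ \lambda\Big(\frac1\omega+\frac{O_H(e)}m\Big)\Big\}.$$

> **Algorithm 1:** DegreeSample$(\Sigma,m,T,O_H)$
>
> 1. If the degrees in the table sum to more than $2m$, set $O_H\equiv0$.
> 2. *Select* each node with probability $p$, pairwise independently. Set $\mathcal S\gets\emptyset$.
> 3. For each edge $\{u,v\}$ of $\Sigma$:
>    - for each selected node $w$ with $\{w,u\},\{w,v\}\in\mathcal S$, report $\{u,v,w\}$ with weight $1/(p\,q_{wu}\,q_{wv})$;
>    - declare $\{u,v\}$ *active* with probability $q_{uv}$, independently;
>    - if it is active and $u$ or $v$ is selected, add it to $\mathcal S$.

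**Theorem 4.** *Let $0\le b\le\sqrt m$ and $0<\varepsilon\le1/2$. There is a reporting algorithm that never stores more than*

$$O\!\left(\frac{m^2}{\varepsilon^2\,T\,(b+g)}\right)$$

*words of $O(\log m)$ bits. If $T\le T_\Sigma\le4T$ and it is given the true degree table of size $b$, then $|\hat T-T_\Sigma|\le\varepsilon T_\Sigma$ with probability at least $0.9$.*

For $T=\Omega(m)$ we have $m^2/T=\Theta(m/g)$, so this matches Theorem 2. In that regime, no predictor of the same size as the degree table allows a sound algorithm to save more than a factor $O(\log^2m)$ in the worst case. We note that every graph in Table 1 of [2] has at least $0.45$ triangles per edge.

## 5 Comparison with Tonic

When triangles are fewer than edges, Tonic itself attains the bound of Theorem 1, provided that it has the right predictor.

**Theorem 5.** *Let $T\le m$, $1\le b\le\sqrt T$, $0<\varepsilon\le1/2$, and $T\le T_\Sigma\le4T$. With the true heaviness table of size $b$ and a budget of $O(\varepsilon^{-2}m/b)$ edges, Tonic has $\mathrm{Var}[\hat T]\le\varepsilon^2T_\Sigma^2/10$.*

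The degree table is no substitute in this regime.

**Proposition 6.** *Let $T\le m/16$ and $1\le b\le\sqrt m$. A sound algorithm that is accurate when its prediction is the true degree table of size $b$ needs $\Omega(\min\{m,\,m^2/(bT)\})$ bits.*

For $b\le\sqrt T$, this exceeds the $m/b$ of Theorem 5 by a factor $\min\{b,m/T\}$. When triangles are plentiful the situation is reversed: the degree table is the right predictor, and the algorithm can be improved.

**Proposition 7.** *Consider Tonic with a budget of $\kappa$ edges.*

1. *For every $s\ge2$ there is a stream with at most $7s^3$ edges and exactly $s^3$ triangles on which Tonic, with the true degree table of any size, returns $0$ with probability at least $1-\kappa/s^2$.*
2. *For all $u,s\ge1$ there is a stream with $m=3us^2$ edges and $T=us^3$ triangles on which, for every predictor, $\mathbb P[\hat T\ge T/2]<3/4$ whenever $\kappa\le m/(10\sqrt T)$.*

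In the first case Tonic needs $\Omega(m^{2/3})$ edges, while Theorem 4 with $b=\lfloor\sqrt m\rfloor$ needs $O(\sqrt m)$. In the second, for $T\ge m$, Tonic needs $\Omega(m/\sqrt T)$ edges, while Theorem 4 needs $O(m^{3/2}/T)$.

## 6 Conclusion

We determined, up to logarithmic factors, the worst-case tradeoff between predictor size and memory for one-pass reporting algorithms at constant accuracy. Within this class, the two lookup tables of [2] are optimal predictors on opposite sides of $T=m$. Substantially better predictors must therefore exploit the structure of particular graphs, or be about as large as the list of triangles or of edges.

We do not know whether the plateau of Theorem 3 holds for all sound algorithms. We also leave open the window $cM<a<CM\log m$, the optimal dependence on $\varepsilon$, and streams with deletions.

## References

[1] S. K. Bera, C. Seshadhri. How the degeneracy helps for triangle counting in graph streams. PODS 2020.

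[2] C. Boldrin, F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205, 2024.

[3] V. Braverman, R. Ostrovsky, D. Vilenchik. How hard is counting triangles in the streaming model? ICALP 2013.

[4] L. Bulteau, V. Froese, K. Kutzkov, R. Pagh. Triangle counting in dynamic graph streams. Algorithmica, 2016.

[5] A. Chakrabarti, G. Cormode, N. Goyal, J. Thaler. Annotations for sparse data streams. SODA 2014.

[6] A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler. Annotations in data streams. ACM Trans. Algorithms, 2014.

[7] J. Y. Chen, T. Eden, P. Indyk, H. Lin, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner, D. P. Woodruff, M. Zhang. Triangle and four cycle counting with predictions in graph streams. ICLR 2022.

[8] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. EUROCRYPT 2018.

[9] L. De Stefani, A. Epasto, M. Riondato, E. Upfal. TRIÈST: Counting local and global triangles in fully dynamic streams with fixed memory size. ACM TKDD, 2017.

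[10] T. Eden, R. Rubinfeld, A. Vasilyan. Testable algorithms for approximately counting edges and triangles in sublinear time and space. ITCS 2026.

[11] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. APPROX 2021.

[12] J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. SODA 2017.

[13] H. Klauck. Rectangle size bounds and threshold covers in communication complexity. CCC 2003.

[14] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

[15] M. Manjunath, K. Mehlhorn, K. Panagiotou, H. Sun. Approximate counting of cycles in streams. ESA 2011.

[16] K. Shin. WRS: Waiting room sampling for accurate triangle counting in real graph streams. ICDM 2017.

[17] J. Thaler. Semi-streaming algorithms for annotated graph streams. ICALP 2016.

[18] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.

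## Appendix A: Notation and Symbols

| Symbol | Definition |
|---|---|
| $m$, $T$ | Bound on the number of edges; scale of the number of triangles |
| $T_\Sigma$, $T_u$, $\Delta(e)$ | Triangles in the stream, at node $u$, on edge $e$ |
| $M$, $g$ | $\min\{m,T\}$ and $\lceil16T/m\rceil$ |
| $z$, $a$ | Prediction and its length in bits |
| $r$, $k$ | Random string; memory in bits |
| $b$, $\kappa$ | Entries in a table; budget of Tonic in edges |

## Appendix B: Proofs

For large $m$, the definition of $g$ gives

$$g\le17\sqrt m,\qquad g\le2T,\qquad M/32\le T/g\le\min\{M,\,m/16\}.$$

Either $g=1$ or $M\ge m/16$, so $a\le cM$ implies $a+g\le2cM$.

We use two Chernoff bounds for a binomial variable $X$ with mean $\mu$. For $0<\eta\le1$, $\mathbb P[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}$. For $u\ge6\mu$, $\mathbb P[X\ge u]\le2^{-u}$.

In both lower bounds the stream is a triangle-free *prefix* followed by a *suffix*. A reporting algorithm writes nothing during the prefix. So the output always depends on the prefix only through the memory state at its end.

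### B.1 Lower Bound for Sound Algorithms

Call the elements of $[n]\times[40]$ *items*, and identify $x\in[40]^n$ with the set of items $\{(i,x_i):i\in[n]\}$. We define two distributions of a uniform $x$ and a sequence $y=(y_1,\dots,y_t)$ of items.

- Under $P$, the $y_j$ are independent uniform elements of $x$.
- Under $Q$, they are independent uniform items, independent of $x$.

Let $c_0=10^{-6}/120$.

**Lemma 8.** *Let $\sigma(x)$ take at most $2^L$ values, where $L+6t\le c_0n$. Every event $\mathcal A$ determined by $(\sigma(x),y)$ satisfies $P(\mathcal A)^2\le2e^{t/1000}\,Q(\mathcal A)$.*

*Proof.* For a value $s$ of $\sigma$, let $X_s=\sigma^{-1}(s)$, and let $\mu_s>0$ be its measure. The likelihood ratio of $P$ to $Q$ at $(s,y)$ is

$$\Lambda(s,y)=\mathbb E_{x\in X_s}\prod_{j=1}^t 40\cdot\mathbf 1[y_j\in x].$$

Squaring and averaging over uniform $y$ gives

$$\mathbb E_y[\Lambda(s,y)^2]=\mathbb E_{x,x'\in X_s}\left(\frac{40\,|x\cap x'|}{n}\right)^t,$$

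with $x$ and $x'$ independent.

For fixed $x$ and uniform $x'\in[40]^n$, the size $|x\cap x'|$ is binomial with mean $n/40$. It exceeds $1.001\,n/40$ with probability at most $e^{-c_0n}$. Conditioning on $x'\in X_s$ multiplies this bound by at most $1/\mu_s$, and $|x\cap x'|\le n$ always. Therefore

$$\mathbb E_Q[\Lambda^2]\le\sum_s\mu_s\left(1.001^t+\frac{40^te^{-c_0n}}{\mu_s}\right)\le1.001^t+2^{L+6t}e^{-c_0n}\le2e^{t/1000}.$$

Since $P(\mathcal A)=\mathbb E_Q[\Lambda\mathbf 1_{\mathcal A}]$, the Cauchy–Schwarz inequality concludes the proof. ∎

*Proof of Theorem 2.* Suppose that $k<cm/(g(a+g))$. Set

$$n=\Big\lfloor\frac m{2g}\Big\rfloor,\qquad R=4(a+g),\qquad t=200R,\qquad d=\Big\lceil\frac{2T}{gt}\Big\rceil .$$

For small $c$, the bound $a+g\le2cM$ gives $g\le t\le2T/g$, and hence $2T\le gdt\le4T$. Since $k\ge1$, we also have $Rk+6t=O((a+g)k)=O(cn)$. So $Rk+6t\le c_0n$ for small $c$, and in particular $t\le n/4$.

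*The stream.* There is one node for each item, and there are $g$ *hubs* and $d$ *pages*. The prefix joins every hub to every item of $x$, using $gn\le m/2$ edges. The suffix joins every page to every hub and to every item occurring in $y$, using at most $2td\le8T/g\le m/2$ edges. A triangle consists of a hub, a page, and an item in both $x$ and $y$. Thus $T_\Sigma=gd\,|x\cap y|$.

We say that a run *accepts* if $\hat T\ge gdt/4$.

*Under $P$.* The expected number of repeated entries of $y$ is at most $t^2/(2n)\le t/8$. So with probability at least $1/2$ there are at least $t/2$ distinct entries. In that case $T\le gdt/2\le T_\Sigma\le4T$, and some prediction makes the algorithm accept with probability at least $3/4$. By averaging, a single prediction $z$ does so on a set of inputs of $P$-measure at least $2^{-a-1}$.

Fix this $z$, run $R$ independent copies of the algorithm, and let $\mathcal A$ be the event that all of them accept. Then

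$$P(\mathcal A)\ge2^{-a-1}(3/4)^R .$$

*Under $Q$.* The number of indices $j$ with $y_j\in x$ is binomial with mean $t/40$. It is below $t/20$ except with probability $e^{-t/120}\le4^{-R}$. When it is, $4T_\Sigma<gdt/4$, so by soundness each copy accepts with probability at most $1/4$. Hence

$$Q(\mathcal A)\le2\cdot4^{-R}.$$

*Comparison.* Fix the $R$ random strings, and let $\sigma(x)$ be the tuple of memory states after the prefix. Lemma 8 applies with $L=Rk$. By convexity of the square, its conclusion is preserved when we average over the random strings. We obtain

$$2^{-2a-2}(9/16)^R\le4\,e^{R/5}\,4^{-R},$$

and so $1.8^R\le2^{2a+4}$. But $1.8^4>8$, so $1.8^R>2^{3(a+g)}\ge2^{2a+4}$, a contradiction. ∎

### B.2 Lower Bound for Reporting Algorithms

Suppose that the prefix is determined by $x\in\{0,1\}^I$, for a finite set $I$ of coordinates. Given $z$ and $r$, a coordinate is *pinned* if every $x'$ that leads to the same memory state as $x$ agrees with $x$ on that coordinate. Let $F(x,z,r)$ be the set of pinned coordinates.

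**Lemma 9.** *There is one $x$ such that, for every prediction $z$, some set $B_z\subseteq I$ satisfies*

$$|B_z|\le4(a+k)\qquad\text{and}\qquad\mathbb E_r\,|F(x,z,r)\setminus B_z|\le4k .$$

*Proof.* Let $R=\lceil a/k\rceil$, so that $a\le Rk\le a+k$. Fix $z$ and random strings $r_1,\dots,r_R$, and let $Y=|\bigcup_{s}F(x,z,r_s)|$.

The $R$ memory states partition $\{0,1\}^I$ into at most $2^{Rk}$ cells. On each cell $Y$ is constant, and the cell has measure at most $2^{-Y}$. Hence $\mathbb E_x[2^Y]\le2^{Rk}$ for uniform $x$.

Let $\Phi_z(x)$ be the expectation of $Y$ over independent $r_1,\dots,r_R$. Jensen's inequality gives $\mathbb E_x\sum_z2^{\Phi_z(x)}\le2^{a+Rk}$. So some $x$ has $\Phi_z(x)\le a+Rk\le2Rk$ for all $z$ simultaneously.

For this $x$ and any $z$, let $p_\iota=\mathbb P_r[\iota\in F(x,z,r)]$. Then

$$2Rk\ \ge\ \Phi_z(x)=\sum_{\iota\in I}\big(1-(1-p_\iota)^R\big)\ \ge\ \frac12\sum_{\iota\in I}\min\{1,Rp_\iota\}.$$

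The set $B_z=\{\iota:p_\iota\ge1/R\}$ therefore has at most $4Rk$ elements, and $\sum_{\iota\notin B_z}p_\iota\le4k$. ∎

*Proof of Theorem 3.* Suppose that $k<cm/(g\sqrt M)$. Set

$$n=\Big\lfloor\frac m{8g}\Big\rfloor,\qquad t=\Big\lceil\frac{8T}g\Big\rceil,\qquad\delta=\frac1{500}.$$

Then $gn\ge m/16$ and $M/4\le t\le9M$. Consequently

$$k\le\frac{48c\,n}{\sqrt t},\qquad a\le4ct,\qquad a+k\le64c\,gn.\tag{1}$$

Since $a,k\ge1$, taking $c$ small also makes $t$ and $n^2/t$ larger than any given constant.

*The stream.* There are $g$ hubs and $2n$ *positions*, of which $n$ are called left and $n$ right. Position $j$ has two *leaves*, $(j,0)$ and $(j,1)$. For $x\in\{0,1\}^{[g]\times[2n]}$, the prefix joins hub $i$ to leaf $(j,x_{ij})$, for all $i$ and $j$.

The suffix is obtained by drawing $t$ independent uniform pairs, each made of a left leaf and a right leaf, and inserting the distinct pairs as edges. The stream has at most $2gn+t\le m$ edges. Every triangle consists of a hub and a suffix edge.

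Fix the $x$ given by Lemma 9, and write $F$ for $F(x,z,r)$. We will choose a suffix that defeats all predictions at once.

*Marked pairs.* Fix $z$. Call $r$ *typical* if $|F\setminus B_z|\le4k/\delta$. By Markov's inequality, this fails with probability at most $\delta$. For a left position $j$ and a right position $j'$, let

$$\pi_z(j,j')=\mathbb P_r\big[\,r\text{ is typical, and }(i,j),(i,j')\in F\setminus B_z\text{ for some }i\,\big].$$

A typical $r$ contributes to at most $(4k/\delta)^2$ pairs, so $\sum_{j,j'}\pi_z(j,j')\le16k^2/\delta^2$.

Call $(j,j')$ *$z$-marked* if $\pi_z(j,j')\ge\delta/t$, or if one of $j,j'$ occurs in more than $\delta^2g$ elements of $B_z$. By (1), for small $c$, the fraction of the $n^2$ pairs that are $z$-marked is at most

$$\frac{16k^2t}{\delta^3n^2}+\frac{4(a+k)}{\delta^2gn}\le\frac{\delta^2}6 .$$

*Choice of the suffix.* Each of the following properties fails with probability at most $1/4$.

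1. For every $z$, at most $\delta^2t$ draws lie on $z$-marked pairs of positions. Indeed, by the Chernoff and union bounds, the failure probability is at most $2^{a-\delta^2t}$.
2. Counted with multiplicity, the draws close between $3gt/16$ and $5gt/16$ triangles. Indeed, the draws independently close between $0$ and $g$ triangles each, with mean $g/4$. Chebyshev's inequality bounds the failure probability by $64/t$.
3. At most $t/16$ draws are repeats. Indeed, the expected number of repeats is at most $t^2/(8n^2)\le t/64$.

Fix a suffix with all three properties. Then $gt/8\le T_\Sigma\le5gt/16$. Since $8T\le gt\le10T$, we have $T\le T_\Sigma\le4T$.

*The estimate is too small.* Fix any $z$. Call a triangle *covered* if its suffix edge lies on a $z$-marked pair, or if the coordinate of one of its two prefix edges is in $B_z$. There are at most $\delta^2t\cdot g+t\cdot2\delta^2g=3\delta^2gt$ covered triangles, each of expected weight at most 1. With probability at least $1-\delta$, their total weight is below $3\delta gt$.

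Now suppose that an uncovered triangle, with hub $i$ and positions $j,j'$, is reported. Then $(i,j)$ and $(i,j')$ are both pinned. Otherwise some $x'$ would lead to the same memory state while lacking one of the two edges. On $x'$ followed by the same suffix, the algorithm would report a triple that is not a triangle.

Both coordinates thus lie in $F\setminus B_z$. So either $r$ is not typical, or the event defining $\pi_z(j,j')$ occurs for one of the at most $t$ unmarked pairs used by the suffix. This has probability at most $\delta+t\cdot\delta/t=2\delta$.

Altogether, for every $z$,

$$\mathbb P\Big[\sum_\tau W_\tau<T_\Sigma/20\Big]\ge1-3\delta>0.99,\tag{2}$$

because $3\delta gt\le24\delta T_\Sigma<T_\Sigma/20$. This contradicts accuracy.

*Locally unbiased algorithms.* Let $T\le cm$, so that $g=1$ and $t\le n/32$. We now discard every draw that shares a leaf with an earlier draw. The expected number of discards is at most $t^2/(2n)\le t/64$, so property 3 holds for discards in place of repeats. The suffix is now a matching.

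There are finitely many streams, and the local estimates are nonnegative and unbiased. So, outside a null set of strings $r$, only nodes that lie in a triangle receive positive increments. In particular, nothing is written during the prefix.

For a triangle $\tau$ with leaves $u$ and $v$, put $W_\tau=(\hat T_u+\hat T_v)/2$. Then $\mathbb E[W_\tau]=1$. Moreover, $W_\tau>0$ forces both prefix coordinates of $\tau$ to be pinned, since without either edge we would have $T_u=T_v=0$. These are the only two properties used in deriving (2).

Hence, with probability at least $0.99$, the estimates of the leaves sum to less than $T_\Sigma/10$. In that event, $\hat T\ge T_\Sigma/2$ requires the estimate of the hub to be at least $1.4\,T_\Sigma$. By Markov's inequality, the latter has probability at most $5/7$. Since $5/7+0.01<3/4$, the algorithm is not accurate. ∎

### B.3 Analysis of Algorithm 1

*Proof of Theorem 4.* Call the node shared by the first two edges $e,f$ of a triangle its *center*. The triangle is reported exactly when its center is selected and $e,f$ are active. So $\mathbb E[W_\tau]=1$ for every table.

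*Memory.* Note that $p\lambda=m/T$ and $\omega\le\sqrt m$. After line 1, every table satisfies $\sum_eO_H(e)\le2mb$, since each stored node forms fewer than $b$ pairs with other stored nodes. Hence

$$\mathbb E|\mathcal S|\le2p\sum_eq_e\le\frac{2m}T\Big(\frac m\omega+2b\Big)\le\frac{6m^2}{T\omega}.$$

*Variance.* Let the table be correct and $T\le T_\Sigma\le4T$. For distinct triangles, $\mathbb E[W_\tau W_{\tau'}]$ is the product of two factors. The first is $1/p$ if they have the same center, and 1 otherwise. The second is $1/q_e$ if an edge $e$ is among the first two edges of both, and 1 otherwise. Therefore

$$\mathrm{Var}[\hat T]\le\sum_\tau\frac1{p\,q_eq_f}+\frac1p\sum_uT_u^2+\sum_{e:\,q_e<1}\frac{\Delta(e)^2}{p\,q_e}.$$

In the first sum, $1/q_e\le\max\{1,\omega/\lambda\}$. So each term is at most $1/p+m/(p\lambda^2)\le2T$, and the sum is at most $2T_\Sigma^2$.

In the second sum, $T_u\le\min\{m,T_\Sigma\}\le pT_\Sigma$ and $\sum_uT_u=3T_\Sigma$. So it contributes at most $3T_\Sigma^2$.

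In the third sum, $p\,q_e=(m/\omega+O_H(e))/T$. We distinguish two cases.

- Suppose that $\omega=\max\{1,b\}$. Nodes outside the table have degree at most $2m/(b+1)\le2m/\omega$. Thus $\Delta(e)\le2(m/\omega+O_H(e))$ for every edge, and the sum is at most $2T\sum_e\Delta(e)\le6T_\Sigma^2$.
- Suppose that $\omega=T/m$. Then $1/(p\,q_e)\le T^2/m^2$. Also $\sum_e\Delta(e)^2\le\sum_{\{u,v\}\in\Sigma}\deg(u)\deg(v)\le2m^2$. So the sum is at most $2T_\Sigma^2$.

Hence $\mathrm{Var}[\hat T]\le11T_\Sigma^2$.

*Averaging.* Average $N=\lceil220/\varepsilon^2\rceil$ independent copies. By Chebyshev's inequality, the error exceeds $\varepsilon T_\Sigma$ with probability at most $1/20$. Stop all copies if they are about to store more than $120Nm^2/(T\omega)$ edges in total, which happens with probability at most $1/20$. Stopping only removes weight, so the algorithm remains reporting. Each copy needs $O(1)$ further words for its hash function. The memory bound follows from $m^2/(T\omega)\ge1$ and $\omega=\Theta(b+g)$. ∎

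### B.4 Variance of Tonic

The treatment of the reservoir follows that of [9].

*Proof of Theorem 5.* Choose the budget so that both the heavy set and the reservoir have capacity at least $C\varepsilon^{-2}m/b$, which is at least $b$. Let $s$ be the capacity of the reservoir. We may assume $s\le m$, since otherwise the count is exact.

At most $b$ edges have a positive prediction, so none of them ever becomes light. Hence every light edge has $\Delta(e)\le3T_\Sigma/b$.

The sets $\mathcal W$ and $\mathcal H$ evolve deterministically. For a triangle $\tau$, let $S_\tau$ be the reservoir when its third edge arrives. Let $A_\tau$ contain those of its first two edges that are light at that time. Then

$$W_\tau=\frac{\mathbf 1[A_\tau\subseteq S_\tau]}{\mathbb P[A_\tau\subseteq S_\tau]},\qquad\mathbb E[W_\tau^2]\le2(m/s)^2 .$$

Let $\tau'\ne\tau$ close no earlier than $\tau$, and let $A'$ be the part of $A_{\tau'}$ that is already light when $\tau$ closes. Reservoir evictions treat all stored edges alike. So $\mathbb P[A_{\tau'}\subseteq S_{\tau'}\mid S_\tau]$ is a constant times $\mathbf 1[A'\subseteq S_\tau]$, which gives

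$$\mathbb E[W_\tau W_{\tau'}]=\frac{\mathbb P[A_\tau\cup A'\subseteq S_\tau]}{\mathbb P[A_\tau\subseteq S_\tau]\;\mathbb P[A'\subseteq S_\tau]}.$$

The set $S_\tau$ is a uniform subset, of fixed size, of the light edges seen so far. If $f(j)$ is the probability that it contains $j$ given light edges, then $f(j+1)/f(j)$ is nonincreasing. So the ratio above is at most 1 when $A_\tau$ and $A'$ are disjoint. Otherwise they share exactly one edge, and the ratio is at most $1/f(1)\le m/s$. Summing over pairs,

$$\mathrm{Var}[\hat T]\le2T_\Sigma\Big(\frac ms\Big)^2+\frac ms\sum_{e\text{ light}}\Delta(e)^2\le T_\Sigma^2\left(\frac{2m^2}{s^2T}+\frac{9m}{sb}\right).$$

Since $m/s\le\varepsilon^2b/C$ and $b^2\le T$, this is at most $\varepsilon^2T_\Sigma^2/10$ for large $C$. ∎

### B.5 The Tradeoff

*Proof of Theorem 1.* The lower bound follows from Theorems 2 and 3.

For the upper bound, take $\varepsilon=1/2$. Let $b$ be the largest integer at most $\sqrt M$ for which a table of size $b$ fits in $a$ bits. Then

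$$\frac1{b+g}=O\Big(\frac{\log m}{a+g}+\frac1{\sqrt M}\Big).$$

If $T\ge m$, apply Theorem 4. If $T<m$, apply Theorem 5 and Chebyshev's inequality, or store the whole graph when $b=0$. In every case we use $O(m/(g(b+g)))$ words, that is, $O(K\log^2m)$ bits.

Finally, let $a\ge CM\log m$. Then $z$ can specify the set of all triangles, by listing either the triangles or the edges. The algorithm picks a uniform triple from the specified set. If all three of its edges arrive, it reports the triple with weight equal to the size of the set. This algorithm is reporting, uses $O(\log m)$ bits, and is exact when $z$ is correct. ∎

### B.6 Limits of the Degree Table and of Tonic

*Proof of Proposition 6.* In the Index problem, Alice holds $x\in\{0,1\}^N$ and Bob must output $x_i$ for an index $i$ that only he knows. Any one-way public-coin protocol with error at most $1/4$ uses $\Omega(N)$ bits [14].

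Let $D=\lfloor m/(4b)\rfloor$, $d=\min\{T,D-2\}$, $s=\lceil T/d\rceil$, and $N=\lfloor m/(4s)\rfloor$. Fix $N$ node-disjoint matchings with $s$ edges each. Alice inserts matching $j$ whenever $x_j=1$, together with $b$ separate stars of $D$ edges each. Bob gives each of the $s$ pairs of matching $i$ its own $d$ new common neighbors.

The stream has at most $m/2+2sd\le m$ edges. It has $sd\in[T,2T]$ triangles if $x_i=1$, and none otherwise. All nodes other than the star centers have degree below $D$, so the degree table is the same for all inputs. Testing whether $\hat T>0$ therefore solves Index, and $N=\Omega(md/T)=\Omega(\min\{m,\,m^2/(bT)\})$. ∎

*Proof of Proposition 7.* (1) We may assume $\kappa\le s^2$. The stream has four parts, in this order:

- a *core* $K_{s,s}$;
- $s$ disjoint *spine* edges on new nodes;
- $2s^2$ pendant edges at each core node;
- for each spine, the edges to its own $s^2$ new common neighbors.

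There are $6s^3+s^2+s\le7s^3$ edges and $s^3$ triangles. The first edge of every triangle is a spine.

Core nodes have larger degree than the ends of the spines. So for every table size, each core edge has a prediction at least that of each spine. When the spines leave $\mathcal W$, the set $\mathcal H$ is full of core edges, and so all spines become light.

By the start of the last part, at least $4s^3-\kappa\ge s^3$ edges are light. Each spine is then in the reservoir with probability at most $\kappa/s^3$, and an edge that is not stored never returns. Hence $\mathbb P[\hat T>0]\le\kappa/s^2$.

(2) Take $u$ disjoint copies of $K_{s,s,s}$. First list the $2m/3$ edges that touch the first part of a copy, and then the remaining edges. At the end of the first phase, at most $\kappa$ edges are in $\mathcal W\cup\mathcal H$. They lie in at most $\kappa s$ triangles, whose total weight reaches $T/2$ with probability at most $2\kappa s/T=6\kappa/m$.

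Every other triangle needs two given edges to be in the reservoir, out of at least $2m/3-\kappa\ge m/2$ light edges. This has probability at most $(2\kappa/m)^2$. Therefore

$$\mathbb P[\hat T\ge T/2]\le\frac{6\kappa}m+\frac{4T\kappa^2}{m^2}\le0.6+0.04<\frac34.\qquad∎$$
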